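# The Central Path towards Extremals of Arbitrary Switching Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second order theory of the central path in function space is given which needs no assumption on the number or arrangement of arcs. The main results concern nonconvex problems with a free right endpoint, quadratic growth in the inputs, and a Hamiltonian that is uniformly convex in the inputs. Each input carries at most one constraint: a state constraint of any order, or a bound on a linearly occurring control that is a derivative of the input. Controls of singular order two or more are not mixed with other types.

For almost all linear cost terms and obstacles, every extremal is shown to be nondegenerate and to be the limit of exactly one central path, which has the Morse index of the extremal. Hence limits of local minimizers of the barrier problems are strict local minimizers. This persists on meshes that are fine compared with the duality gap parameter, and it can fail on coarse ones. For one linearly occurring control subject to several state constraints and to endpoint conditions, existence and local uniqueness of the path are proved under normality and a second order sufficient condition.

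**Keywords:** optimal control, interior point methods in function space, state constraints, chattering, Morse index

**MSC:** 49M15, 49K40, 90C48, 90C51

## 1 Introduction

*Indirect methods* for optimal control problems need the sequence of bang, singular and boundary arcs in advance. *Direct methods* do not, but they may stop at a nonoptimal solution. Weiser and Deuflhard [23] proposed to follow the *central path in function space* instead, refining the mesh while the duality gap parameter $\mu$ is reduced. They continued the path up to $\mu=0$ for control constraints, under hypotheses imposed along the path itself. State constraints remained outside that result, although their algorithm solved the state constrained windshear problem. Three questions arise. Is a given solution the end of a unique central path? Is the end of a path of local minimizers again a local minimizer? How must the mesh be coupled to $\mu$?

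In finite dimension the first two questions are settled by nondegeneracy (Fiacco and McCormick [9]), which holds for almost all data (Spingarn and Rockafellar [21]). Without it, the second answer is negative (Gould and Toint [12]). In function space the path has been constructed for control constraints under convexity conditions (Bonnans and Guilbaud [4], Weiser [22]) and for convex state constrained problems (Schiela [20]). For nonconvex state constrained problems, Malisani [14] and Azmi and De Marchi [3] prove that subsequences converge to first order points. The second order theories of Bonnans and Hermant [5] and of Aronna, Bonnans, and Goh [2] assume finitely many arcs. That assumption fails already in the examples of Fuller [10] and Robbins [18], where switching points and touch points accumulate. Agrachev and Beschastnyi [1] study Morse indices without fixing a structure, but not barrier problems.

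The present paper answers the three questions for the class described in Section 2. Its essential restrictions are one constraint per input and a strengthened Legendre–Clebsch condition. The class contains the examples of Fuller and Robbins. The key fact is that the barrier Hessians converge to an explicit second variation, however complicated the contact and switching sets are. Moreover, every obstruction to this convergence is described by finitely many parameters, and can therefore be excluded by a dimension count.

Section 3 shows that a nondegenerate extremal is the end of a unique central path of the same index, also for mesh sizes $h\le\delta\mu$. Section 4 shows that, for almost all data, *all* extremals satisfying the Legendre–Clebsch condition are nondegenerate. Section 5 shows that the coupling of $h$ and $\mu$ cannot be relaxed in order of magnitude. In Section 6 both essential restrictions are dropped for a scalar linearly occurring control, as in the windshear problem. There we obtain a sufficient condition only.

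## 2 Extremals and Central Points in Function Space

We consider $\dot y=f(t,y,v)$, $y(0)=y_0$, on $[0,1]$ with inputs $v_1,\dots,v_m$. Each input has an *order* $r_j\in\mathbb Z$, which determines an unknown $x_j$ and a constraint according to Table 2.1. We write $H^r=H^r(0,1)$.

| order | unknown | space $X_j$ | constraint |
|---|---|---|---|
| $r_j=r>0$ | $x_j^{(r)}=v_j$ | $\{x\in H^r: x(0)=\dots=x^{(r-1)}(0)=0\}$ | $x_j\ge o_j$ |
| $r_j=0$ | $x_j=v_j$ | $L^2$ | none |
| $r_j=-k<0$ | $x_j=u_j=v_j^{(k)}$, with zero initial values for $v_j$ | $(H^k)^*$ | $-1\le u_j\le1$ |

*Table 2.1: The three types of input.*

Let $\omega$ collect the values $v_j^{(i)}(1)$, $i<k$, of the inputs of negative order. Integration by parts shows that $x\mapsto(v,\omega)$ extends to an isomorphism of $X=\prod X_j$ onto $(L^2)^m\times\mathbb R^{n_\omega}$. For negative orders this is the transformation of Goh [11]. The problem is to minimize

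$$J(x)=\Phi(y(1),\omega)+\sum_j\int_0^1a_jx_j\,dt$$

subject to the constraints. The *data* $a_j,o_j$ are smooth functions with $o_j(0)<0$. In Sections 2–5 we assume:

* **(A1)** $f$ and $\Phi$ are smooth, and $|\partial_y^i\partial_v^lf|\le C(1+|v|)^{2-l}$ for $l\le2$, $i+l\le3$, locally uniformly in $y$.
* **(A2)** Either all $r_j\ge-1$, or all $r_j$ are equal.

Let $\mathcal H=p\cdot f$, where $-\dot p=\mathcal H_y$ and $p(1)=\Phi_y$. A point $x$ is *regular* if, for some $\gamma>0$,

$$\mathcal H_{vv}(t,y(t),p(t),v')\ge\gamma I\qquad\text{for all }t\text{ and all }v'\in\mathbb R^m. \tag{2.1}$$

**Remark 2.1.** Running costs are included through an extra state. If the remaining dynamics are affine in $v$ and the running cost is uniformly convex in $v$, then every point is regular. Nonlinear constraints $g_j(t,y)\ge0$ of orders $r_j$ take the above form whenever the functions $d^{r_j}g_j/dt^{r_j}$ can be chosen as inputs. This is a global version of the independence condition in [5]. Fuller's problem has order $-2$, and Robbins' problem has order $3$.

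We treat the function space problem, $h=0$, together with uniform meshes, $h=1/N$. On a mesh, state constraints are imposed at the nodes and the controls $u_j$ are step functions. The differential equation is solved exactly. Let $\rho_h=h\sum_{i=1}^N\delta_{ih}$ and let $S_h$ be averaging over cells, with $\rho_0=dt$ and $S_0=I$. Define

$$b_{\mu,h}(x)=-\mu\sum_{r_j>0}\int\log(x_j-o_j)\,d\rho_h-\mu\sum_{r_j<0}\int\log(1-u_j^2)\,dt,$$

with the value $+\infty$ if this is undefined or if some $u_j\ne S_hu_j$. Let $b_0$ be the indicator function of the feasible set. These functionals are convex and lower semicontinuous. We call $x$ a *central point* if $-J'(x)\in\partial b_{\mu,h}(x)$, and an *extremal* if $-J'(x)\in\partial b_0(x)$.

Every constrained input has an associated function $s_j\in H^{|r_j|}$. For $r_j>0$ it is the *slack* $s_j=x_j-o_j$. For $r_j<0$ it is the *switching function* $s_j=-\partial_jJ(x)$. At extremals and central points, $\eta_j=\partial_jJ(x)$ is a nonnegative measure on $(0,1]$ if $r_j>0$, and

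$$\begin{aligned}
\mathcal H_{v_j}(t)&=\int_{(t,1]}\frac{(\tau-t)^{r-1}}{(r-1)!}\,(d\eta_j-a_j\,d\tau)&&(r_j=r>0),\\
\mathcal H_{v_j}&=-a_j&&(r_j=0),\\
\mathcal H_{v_j}&=(-1)^{k+1}(s_j+a_j)^{(k)}&&(r_j=-k<0).
\end{aligned}\tag{2.2}$$

At an extremal, $\eta_j$ is supported in $Z_j=\{s_j=0\}$, and $u_j=\operatorname{sign}s_j$ outside $Z_j$. At a central point,

$$u_j=\vartheta(S_hs_j/\mu),\qquad\vartheta(\sigma)=\frac{\sigma}{1+R},\qquad R=\sqrt{1+\sigma^2}.$$

Here $\vartheta'=1/(R+R^2)$. Thus $\log\vartheta'$ is Lipschitz continuous and $(1-\vartheta^2)^2\le4\vartheta'$.

**Lemma 2.2.** *The state exists for $x$ in an open set. On this set $J'$ is locally Lipschitz and Gâteaux differentiable, and $x\mapsto J''(x)z$ is continuous for each $z$.*

*Every regular point is interior to a closed ball $\mathcal B$ of regular points with the following property. There is a linear map $P:X\to\mathbb R^d$, with components $\sum_j\int\tilde a_jx_j\,dt$ for smooth $\tilde a$, such that $F=J+\frac12|P\,\cdot|^2$ satisfies $c\|z\|^2\le F''(x)[z,z]\le C\|z\|^2$ on $\mathcal B$.*

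We call $(\mathcal B,P)$ a *chart*. Charts do not depend on the data.

*Proof.* By (A1), the superposition operators of $f$ and $f_y$ are $C^1$ from $C\times L^2$ to $L^1$. By the implicit function theorem, $y,p\in W^{1,1}$ are $C^1$ functions of $x$. Their derivatives are compact as operators into $C$, since the linearized equations give equicontinuity.

Differentiating $\mathcal H_v(t,y,p,v)\in L^2$ shows that $J''(x)$ is multiplication by $\mathcal H_{vv}$ plus a compact operator $K(x)$. The first part is strongly continuous by dominated convergence, and $K$ is norm continuous.

Condition (2.1) is open because $f_{vv}$ and $f_{yvv}$ are bounded. So near a regular point, $J''\ge\gamma'I-K_0$ with $\gamma'>0$ and a fixed compact $K_0$. Smooth functionals are dense in $X^*$. Hence $K_0\le\frac12\gamma'I+P^*P$ for some $P$ of the stated form. □

An *approximating sequence* for an extremal $\bar x$ consists of central points $x_n\to\bar x$ with $\mu_n\to0$ and $h_n/\mu_n\to0$, for the same obstacles and for linear terms $a^n\to a$ in $C^\infty$.

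**Lemma 2.3.**

1. *At a regular central point, the slacks are positive on $\operatorname{supp}\rho_h$, and $\eta_j=\mu\rho_h/s_j$.*
2. *At a regular extremal, $s_j\in C^{|r_j|}[0,1]$. If $r_j=-k$, then even $s_j\in C^{2k-1}[0,1]$.*
3. *Along an approximating sequence for a regular extremal, $\eta_{n,j}\to\eta_j$ weakly as measures. Moreover $s_{n,j}\to s_j$ in $H^{|r_j|}$, and in $C^{|r_j|}$ on compact subsets of $(0,1)$.*

*Proof.* Let $v^-$ be the inputs of negative order, which are uniformly Lipschitz, and $v^+$ the others. By (2.1), $v^+$ is a continuous function of $(t,y,p,v^-,\mathcal H_{v^+})$.

(1) Only $h=0$ needs proof. By (2.2), $v$ is locally bounded on $(0,1]$, so the slacks are locally Lipschitz there. Nonnegative variations and monotone convergence give $\eta_j\ge\mu\,dt/s_j$. Thus $1/s_j$ is locally integrable, and $s_j$ has no zero. Variations of both signs then give equality.

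(2) By (2.2), $\mathcal H_{v^+}$ and $v^+$ have one-sided limits everywhere. An interior jump $[\mathcal H_{v_j}]$ with $r_j\ge0$ can occur only for $r_j=1$, and then equals $-\eta_j(\{\tau\})<0$. At such a point $s_j$ is minimal, so $[v_j]\ge0$. Therefore

$$\gamma|[v^+]|^2\le[\mathcal H_{v^+}]\cdot[v^+]\le0,$$

and there are no jumps. (This argument is classical, cf. [5].) So $v$ is continuous, which gives the first claim. If $k\ge2$, then $v\in C^{k-1}$ by (A2), and (2.2) gives the second.

(3) We have $J'(x_n)\to J'(\bar x)$. The measures $\eta_{n,j}$ are nonnegative and have mass $O(\mu_n)$ near $0$, so they are bounded and converge weakly. For $r_j=1$ the limit has no interior atom. By (2.2), $\mathcal H_{v^+}$ converges locally uniformly in $(0,1)$, and hence so does $v$. □

The Hessian of the barrier problem at a central point is

$$\Omega_{\mu,h}(z)=J''(x)[z,z]+\sum_{r_j>0}\mu\int\frac{z_j^2}{s_j^2}\,d\rho_h+\sum_{r_j<0}\int\frac{z_j^2}{\psi_j}\,dt,\qquad\psi_j=\frac1\mu\,\vartheta'\Big(\frac{S_hs_j}{\mu}\Big).$$

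It is finite on $E_h=\{z\in X:z_j=S_hz_j\in L^2\text{ for }r_j<0\}$, and we set it to $+\infty$ elsewhere.

**Definition 2.4.** A regular extremal is *strictly complementary* if the following hold.

* **(S1)** For $r_j>0$, $\operatorname{supp}\eta_j=Z_j$. For $r_j<0$, no point of $Z_j$ has a neighborhood on which $u_j=1$ a.e., or on which $u_j=-1$ a.e.
* **(S2)** Let $\tau$ be an isolated zero of $s_j$. If $r_j\ge3$ and $\tau<1$, then $\ddot s_j(\tau)>0$. If $r_j\ge2$ and $\tau=1$, or if $r_j\le-2$, then $\dot s_j(\tau)\ne0$.

No uniformity is required, and $Z_j$ may have infinitely many components.

We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. For $r_j\ge2$ let $T_j$ be the set of isolated zeros of $s_j$ in $(0,1)$, and for $r_j=1$ let $T_j=\emptyset$. For $r_j>0$ put

$$B_j(\zeta)=\sum_{\tau\in T_j}\frac{\eta_j(\{\tau\})\,\dot\zeta(\tau)^2}{\ddot s_j(\tau)}\quad\text{if }\zeta=0\text{ on }Z_j,\qquad B_j(\zeta)=\infty\quad\text{otherwise}. \tag{2.3}$$

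For $r_j=-k<0$ put

$$q_j(\zeta)=\sum_{\tau\in Z_j}\frac{2\zeta(\tau)^2}{|\dot s_j(\tau)|},\qquad B_j(z)=\sup_{\zeta\in H^k}\big(2\langle z,\zeta\rangle-q_j(\zeta)\big). \tag{2.4}$$

The *second variation* is

$$\Omega(z)=J''(\bar x)[z,z]+\sum_{r_j\ne0}B_j(z_j).$$

Its index and nullity refer to the subspace on which it is finite. An extremal is *nondegenerate* if it is regular, strictly complementary, and of nullity zero.

For finitely many junctions, (2.3) is the known touch point term (Kawasaki [13]; see also [5]). Likewise, (2.4) is the known switching term (Osmolovskii and Maurer [17], Christof and Wachsmuth [8]).

## 3 Continuation up to $\mu=0$

### 3.1 Limits of the Barrier Hessians

Functionals $B_n$ converge to $B$ *in the sense of Mosco* if two conditions hold. First, $\liminf B_n(z_n)\ge B(z)$ whenever $z_n\rightharpoonup z$. Second, every $z$ has a *recovery sequence* $z_n\to z$ with $\limsup B_n(z_n)\le B(z)$. For proper lower semicontinuous convex functionals on a Hilbert space, this convergence is preserved by convex conjugation [16].

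Throughout this subsection, $\bar x$ is a regular, strictly complementary extremal with an approximating sequence. We fix an input and drop the index $j$.

**Lemma 3.1.** *Let $\zeta\in H^r$ and its first $r-1$ derivatives vanish on a compact set $Z'$. Then there are smooth functions $0\le\chi_\varepsilon\le1$, each vanishing near $Z'$, such that $\chi_\varepsilon\zeta\to\zeta$ in $H^r$.*

*Proof.* Let $N_\varepsilon$ be the $\varepsilon$-neighborhood of $Z'$. Choose $\chi_\varepsilon=0$ on $N_\varepsilon$ and $\chi_\varepsilon=1$ outside $N_{3\varepsilon}$, with $|\chi_\varepsilon^{(i)}|\le C\varepsilon^{-i}$. Each component of $N_{3\varepsilon}\setminus Z'$ has length at most $6\varepsilon$ and an endpoint in $Z'$. Also $\zeta^{(r)}=0$ a.e. on $Z'$. Poincaré's inequality gives

$$\|(1-\chi_\varepsilon)\zeta\|_{H^r}\le C\|\zeta^{(r)}\|_{L^2(N_{3\varepsilon}\setminus Z')}\to0.\qquad\square$$

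**Lemma 3.2.** *For an input of order $r>0$, the forms $B_n(\zeta)=\mu_n\int\zeta^2s_n^{-2}\,d\rho_{h_n}$ converge to (2.3) in the sense of Mosco.*

*Proof.* The weights $\mu_n/s_n^2$ tend to zero locally uniformly outside $Z$.

*Removal of the mesh.* Let $\tau\in T$ and $\nu=\eta(\{\tau\})$. Choose a compact interval $I\subset(0,1)$ around $\tau$ with no other zero. Near $I$ the functions $s_n$ converge in $C^2$.

Suppose $h_n>0$. Since $\eta_n$ has bounded mass, $s_n\ge c\mu_nh_n$ at the nodes. Since $h_n^2=o(\mu_nh_n)$, the same holds between the nodes near $I$, with a smaller $c$. Nonnegativity and the $C^2$ bound give $\dot s_n^2\le Cs_n$ on $I$. So $\log s_n$ varies by $O(\sqrt{h_n/\mu_n})$ over a cell, and $\mu_n\,dt/s_n\to\nu\delta_\tau$ on $I$. Moreover

$$\mu_n\int_Ih_n^2s_n^{-2}\,dt=O(h_n/\mu_n).$$

Hence, for sequences $\zeta_n$ bounded in $C^1$, we may replace $\rho_{h_n}$ by $dt$ on $I$ without changing upper or lower limits.

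*Lower bound.* Let $\zeta_n\rightharpoonup\zeta$ with $B_n(\zeta_n)$ bounded. Then $\int|\zeta_n|\,d\eta_n\le(\mu_nB_n(\zeta_n))^{1/2}\to0$. So $\zeta=0$ on $\operatorname{supp}\eta=Z$. At $\tau\in T$, integration by parts gives

$$\mu_n\int_I\frac{\zeta_n\dot s_n}{s_n^2}\,dt\to\nu\dot\zeta(\tau),\qquad\mu_n\int_I\frac{\dot s_n^2}{s_n^2}\,dt\to\nu\ddot s(\tau). \tag{3.1}$$

By the Cauchy–Schwarz inequality, $I$ contributes at least $\nu\dot\zeta(\tau)^2/\ddot s(\tau)$ to the lower limit. Summation over finite subsets of $T$ proves the bound.

*Recovery.* Call a zero *simple* if $r\ge2$, it is isolated, and either $\tau=1$ or $\ddot s(\tau)>0$. The remaining zeros form a compact set $Z'$.

Let $B(\zeta)<\infty$. Then $\zeta$ and its first $r-1$ derivatives vanish on $Z'$. At nonisolated zeros this follows from Rolle's theorem. At isolated ones we have $r\le2$ by (S2), and it follows from (2.3). The cutoffs of Lemma 3.1 do not increase $B$, because $\zeta=0$ on $Z$. By a diagonal argument we may thus assume that $\zeta$ vanishes near $Z'$. Only finitely many zeros, all simple, remain in its support.

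At such a zero $\tau<1$, let $\tau_n\to\tau$ be the local minimizer of $s_n$. Subtract from $\zeta$ the constant $\zeta(\tau_n)\to0$, multiplied by a fixed cutoff that equals one near $\tau$ and vanishes near all other zeros. The resulting $\zeta_n$ converge to $\zeta$. Both $\zeta_n$ and $\dot s_n$ vanish at $\tau_n$, so

$$\zeta_n(t)/\dot s_n(t)\to\dot\zeta(\tau)/\ddot s(\tau)\qquad(t\to\tau,\ n\to\infty).$$

By (3.1), the contribution of $\tau$ tends to $\nu\dot\zeta(\tau)^2/\ddot s(\tau)$.

Near a simple zero $\tau=1$ we have $s_n\ge c(1-t)$ and $|\zeta|\le C(1-t)$. Its contribution is $O(\mu_n)$. □

**Lemma 3.3.** *For an input of order $-k<0$, the forms $\int z^2/\psi_n\,dt$, with domain $\{z=S_{h_n}z\in L^2\}$, converge to the form $B$ of (2.4) in the sense of Mosco.*

*Proof.* By conjugation it suffices to show that $q_n(\zeta)=\int\psi_n(S_{h_n}\zeta)^2dt$ converges to $q$ on $H^k$. Outside $Z$, $\psi_n\to0$ locally uniformly.

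On compact subsets of $(0,1)$ we have $S_{h_n}s_n-s_n=o(\mu_n)$. There $\tilde u_n=\vartheta(s_n/\mu_n)$ satisfies, uniformly,

$$\tilde u_n-u_n\to0,\qquad\dot{\tilde u}_n=(1+o(1))\,\psi_n\dot s_n. \tag{3.2}$$

A zero with $\dot s(\tau)\ne0$ is interior by (S1). The variation of $\tilde u_n$ across it tends to $2$. Hence $\psi_n\,dt\to2\delta_\tau/|\dot s(\tau)|$ near $\tau$.

Let $Z'=\{s=\dot s=0\}$. We claim that $\int_I\psi_n\to\infty$ for every interval $I$ that is a neighborhood of a point $\tau\in Z'$. Suppose $\int_I\psi_n\le C$ along a subsequence. On compact intervals $I'\subset I\cap(0,1)$, (3.2) then shows that $u_n\to u$ in $L^1$ and that $u$ has variation at most $C\max_{I'}|\dot s|$. Furthermore $\int_I(1-u_n^2)^2\le4C\mu_n$, so $|u|=1$ a.e. on $I$. Close to $\tau$ the variation is less than $2$. So $u$ is constant there, contradicting (S1).

Weak convergence in $H^k$ implies uniform convergence, so the lower bound follows. It also follows that $q_n(\zeta)\to q(\zeta)$ if $\zeta$ vanishes near $Z'$. Cutoffs do not increase $q$. It remains to check the hypothesis of Lemma 3.1 when $q(\zeta)<\infty$.

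For $k=1$ this is immediate. For $k\ge2$, (S2) shows that each $\tau\in Z'$ is a limit of other zeros $\tau_i$. Since $s\in C^{2k-1}$, all its derivatives up to this order vanish at $\tau$. Hence

$$2\zeta(\tau_i)^2\le q(\zeta)\,|\dot s(\tau_i)|=o(|\tau_i-\tau|^{2k-2}).$$

So the Taylor polynomial of $\zeta$ of degree $k-1$ at $\tau$ is zero. □

### 3.2 Reduction to Finite Dimension

Let $(\mathcal B,P)$ be any chart with the extremal $\bar x$ in its interior, and let $\bar\xi=P\bar x$. We use a Lyapunov–Schmidt reduction in the form of a partial Moreau envelope:

$$W_{\mu,h}(\xi)=\min_{x\in\mathcal B}\Big(J(x)+\tfrac12|Px-\xi|^2+b_{\mu,h}(x)\Big).$$

The problem is strongly convex. Its minimizer $Y_{\mu,h}(\xi)$ is Lipschitz in $\xi$, uniformly in $\mu$ and $h$, and $\nabla W_{\mu,h}(\xi)=\xi-PY_{\mu,h}(\xi)$. Define $W_0$ and $Y_0$ in the same way with $b_0$. Then $Y_0(\bar\xi)=\bar x$. A point $x\in\operatorname{int}\mathcal B$ is central if and only if $x=Y_{\mu,h}(\xi)$ for a critical point $\xi$ of $W_{\mu,h}$. The same holds for extremals and $W_0$.

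**Lemma 3.4.** *Let $\bar x$ be regular and strictly complementary, and put*

$$M[e,e]=\min_z\big(\Omega(z)+|Pz-e|^2\big),\qquad e\in\mathbb R^d.$$

*For small $\mu>0$ and $h$, and for $\xi$ near $\bar\xi$, $Y_{\mu,h}(\xi)$ is $C^1$ in $(\mu,\xi)$. Moreover*

$$W_{\mu,h}''(\xi)\to M\qquad\text{as }(\mu,h/\mu,\xi)\to(0,0,\bar\xi). \tag{3.3}$$

*The map $\nabla W_0$ is strictly differentiable at $\bar\xi$ with derivative $M$. The forms $M$ and $\Omega$ have equal index and nullity, and so have $W''_{\mu,h}$ and $\Omega_{\mu,h}$.*

*Proof.* First, $b_{\mu,h}\to b_0$ in the sense of Mosco as $(\mu,h)\to0$. Indeed, $b_{\mu,h}\ge-C\mu$ on bounded sets, and weak limits of points with finite barrier are feasible. Strictly feasible points are dense in the feasible set, and for them averaging the controls gives a recovery sequence. Strong convexity now yields $Y_{\mu,h}(\xi)\to Y_0(\xi)$ for $\xi$ near $\bar\xi$.

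In particular, $Y=Y_{\mu,h}(\xi)$ is interior to $\mathcal B$. It is therefore a central point for the linear term modified by $P^*(PY-\xi)$.

Fix $h$. For $\mu>0$, strong convexity makes $Y$ continuous in $(\mu,\xi)$. So the slacks, switching functions and controls vary continuously in the maximum norm. Subtract the Euler equations for two parameter values. The difference of the solutions satisfies a linear equation on $E_h$, which we norm by adding the $L^2$ norms of the control components. The operator is the mean of $F''+b_{\mu,h}''$ along a segment. It is uniformly bounded and coercive, and it converges strongly as the segment shrinks. Thus $Y$ is $C^1$, and

$$W_{\mu,h}''(\xi)[e,e]=\min_z\big(\Omega_{\mu,h}(z)+|Pz-e|^2\big).$$

Along any sequence as in (3.3), the points $x_n=Y$ form an approximating sequence. The operators $F''(x_n)$ are uniformly positive and converge strongly. So their quadratic forms converge along strongly convergent sequences and satisfy the lower bound along weakly convergent ones. By Lemmas 3.2 and 3.3, the minimized functionals converge in the sense of Mosco. They are uniformly coercive, so their minima converge. This proves (3.3).

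Given $\varepsilon>0$, the map $\xi\mapsto\nabla W_{\mu,0}(\xi)-M\xi$ is therefore $\varepsilon$-Lipschitz on a fixed ball around $\bar\xi$ for all small $\mu$. Letting $\mu\to0$ gives strict differentiability.

Finally, consider $\Omega(z)+|Pz-e|^2$ as a form in $(z,e)$. Substituting $e-Pz$ for $e$ makes it the direct sum of $\Omega$ and a positive definite form. Completing the square in $z$ makes it the direct sum of $M$ and a positive definite form. The same argument applies for $\mu>0$. □

**Theorem 3.5.** *Assume (A1) and (A2). Let $\bar x$ be a nondegenerate extremal. Then the index of $\Omega$ is finite, and there are $\delta>0$ and a neighborhood $\mathcal U$ of $\bar x$ in $X$ with the following properties.*

1. *For $0<\mu\le\delta$ and $h\le\delta\mu$, including $h=0$, $\mathcal U$ contains exactly one central point $x(\mu,h)$. It tends to $\bar x$ as $\mu\to0$, and $\bar x$ is the only extremal in $\mathcal U$.*
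2. *The Hessian at $x(\mu,h)$ has nullity zero and the same index as $\Omega$.*
3. *The path $x(\mu,0)$ is $C^1$ for $\mu>0$, and $\|x(\mu,0)-\bar x\|\le C\sqrt\mu$.*
4. *The extremal is a local minimizer in $X$ if and only if its index is zero. In that case $J(x)\ge J(\bar x)+c\|x-\bar x\|^2$ for feasible $x$ near $\bar x$.*

*Proof.* The matrix $M$ is invertible. By Lemma 3.4, the map $\xi\mapsto\xi-M^{-1}\nabla W_{\mu,h}(\xi)$ is a $\frac12$-contraction on a fixed ball around $\bar\xi$ if $\delta$ is small. The same holds for $W_0$. Since $\nabla W_{\mu,h}(\bar\xi)\to0$, the ball contains exactly one critical point, at distance $O(|\nabla W_{\mu,h}(\bar\xi)|)$ from $\bar\xi$. This proves (1), and (3.3) proves (2).

Differentiability in (3) follows from the implicit function theorem. For the rate let $Y=Y_{\mu,0}(\bar\xi)$. It is feasible, so $\langle J'(\bar x),Y-\bar x\rangle\ge0$. Hence

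$$c\|Y-\bar x\|^2\le\langle F'(Y)-F'(\bar x),Y-\bar x\rangle\le\langle b_{\mu,0}'(Y),\bar x-Y\rangle\le2m\mu,$$

since each of the at most $2m$ one-sided constraints contributes at most $\mu$. Thus $|\nabla W_{\mu,0}(\bar\xi)|\le C\sqrt\mu$.

If $\bar x$ is a local minimizer, then $W_0(\xi)\ge J(Y_0(\xi))\ge W_0(\bar\xi)$ near $\bar\xi$, so $M\ge0$. Conversely, let $M>0$. For feasible $x$ near $\bar x$ and $\xi=Px$, strong convexity gives

$$J(x)\ge W_0(\xi)+c\|x-Y_0(\xi)\|^2\ge J(\bar x)+c'|\xi-\bar\xi|^2+c\|x-Y_0(\xi)\|^2.$$

Quadratic growth follows because $Y_0$ is Lipschitz. □

## 4 Generic Nondegeneracy

Call a set of data *negligible* if it is covered by countably many universally measurable sets, each of which meets every translate of some finite dimensional subspace in a Lebesgue null set. Such sets are Haar null in the sense of Christensen [7]. In particular, their complements are dense in $C^\infty$.

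**Theorem 4.1.** *Assume (A1) and (A2). For all data $(a,o)$ outside a negligible set, every regular extremal is nondegenerate, so that Theorem 3.5 applies to it.*

*Proof.* The interiors of countably many charts cover all regular points. It suffices to consider extremals interior to one chart. Each exceptional set below is the projection of a Borel set of pairs (extremal, data). It is therefore analytic and universally measurable.

*Strict complementarity.* Suppose that (S1) fails for input $j$ at $\tau$, or that (S1) holds and (S2) fails there. Then $\tau$ lies in a relatively open interval $I\subset[0,1]$ with rational endpoints on which

$$\eta_j=0,\quad\eta_j=\nu\delta_\tau,\quad u_j=\pm1,\quad\text{or}\quad u_j=\pm\operatorname{sign}(t-\tau). \tag{4.1}$$

Fix $j$, $I$, the type of failure, the sign, and a compact rational interval $I_0\subset I$ containing $\tau$. There are countably many such choices. Let $\chi$ be smooth, supported in $I$, and equal to one on $I_0$.

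Starting from arbitrary data, we add $\lambda\cdot Px$ to the cost, with $\lambda\in\mathbb R^d$. We also add $\chi\pi$ to $o_j$ if $r_j>0$, and to $a_j$ if $r_j<0$. Here $\pi$ is a polynomial whose degree is bounded as in Table 4.1. The symbols $J$, $F$ and $o_j$ continue to refer to the starting data. On $I_0$ we have $s_j=\sigma-\pi$, where

$$\sigma=x_j-o_j\quad(r_j>0),\qquad\sigma=-\partial_j(J+\lambda\cdot P)(x)\quad(r_j<0).$$

Consider all extremals of the fixed type for all $(\lambda,\pi)$, and put $\xi=Px-\lambda$. We claim that $x$ is a locally Lipschitz function of $\xi$ and of the parameters in (4.1), on the set of values that occur.

Let $x,x'$ be two such extremals. For $r_j>0$, both satisfy the same constraints outside $I$. Adding their optimality conditions gives

$$c\|x-x'\|^2\le(\xi-\xi')\cdot P(x-x')+\langle\nu\delta_\tau-\nu'\delta_{\tau'},x_j-x_j'\rangle.$$

The last term occurs only for $r_j\ge2$, where $\tau\mapsto\delta_\tau\in X_j^*$ is Lipschitz.

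For $r_j<0$, test the optimality condition of each extremal with the other one, altered so that the $j$-th controls agree on $I$. These test directions do not see $\chi\pi$. The alteration has $L^1$ norm at most $2|\tau-\tau'|$, and it is zero in the case $u_j=\pm1$. Since $L^1\subset X_j$ and $F'$ is Lipschitz and strongly monotone, the claim follows again.

Consequently $\lambda=Px-\xi$ and $\sigma\in H^{|r_j|}$ are locally Lipschitz functions of the same parameters. The failure then determines $\pi$ as follows.

| failure | parameters | degree of $\pi$ | value of $\pi$ |
|---|---|---|---|
| (S1) | $\xi$ | 0 | $\min_{I_0}\sigma$ or $\max_{I_0}\sigma$ |
| (S2), $r_j\ge3$, $\tau<1$ | $\xi,\nu,\tau$ | 2 | Taylor polynomial of $\sigma$ at $\tau$ |
| (S2), $r_j\ge2$, $\tau=1$ | $\xi,\nu$ | 1 | Taylor polynomial of $\sigma$ at $1$ |
| (S2), $r_j\le-2$ | $\xi,\tau$ | 1 | Taylor polynomial of $\sigma$ at $\tau$ |

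*Table 4.1: Dimension count.*

By Lemma 2.3, $\sigma\in C^{|r_j|}$. Split the parameter set into countably many parts on which this norm is bounded. On each part, $\pi$ is locally Lipschitz as well. In every row, $(\lambda,\pi)$ has one more component than there are parameters. So the exceptional pairs form a null set.

*Nullity.* Now vary only $\lambda$. An extremal for $J+\lambda\cdot P$ satisfies $\nabla W_0(\xi)=-\lambda$ with $\xi=Px-\lambda$. The reduced function of the perturbed problem is $W_0(\cdot-\lambda)$ plus an affine function. If the extremal is strictly complementary and has positive nullity, Lemma 3.4 shows that $\nabla W_0$ has a singular derivative at $\xi$. By the area formula, the critical values of the Lipschitz map $\nabla W_0:\mathbb R^d\to\mathbb R^d$ form a null set. □

The last step is a Lipschitz version of Sard's theorem, as used for monotone operators by Mignot [15].

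**Corollary 4.2.** *Assume (A1) and (A2), and let the data lie outside the negligible set. Let $x_n$ be central points with $\mu_n\to0$ and $h_n/\mu_n\to0$. Assume that $x_n$ is bounded in $X$, that the states are uniformly bounded, and that (2.1) holds with a common $\gamma$.*

*Then a subsequence converges to a nondegenerate extremal $\bar x$ and eventually consists of the points $x(\mu_n,h_n)$ of Theorem 3.5. If the Hessians at $x_n$ are positive semidefinite, then $\bar x$ is a local minimizer with quadratic growth.*

*Proof.* By (A1), $y_n$ and $p_n$ are bounded in $W^{1,1}$. Along a subsequence they converge pointwise, and $x_n\rightharpoonup\bar x$ with $\bar x$ feasible. For a recovery sequence $x_n'$ of any feasible point, convexity gives

$$\langle J'(x_n),x_n-x_n'\rangle\le b_{\mu_n,h_n}(x_n')-b_{\mu_n,h_n}(x_n)\le o(1). \tag{4.2}$$

Take $x_n'\to\bar x$. Since $\mathcal H_v(t,y_n,p_n,\bar v)$ converges in $L^2$, (2.1) and (4.2) give $\gamma\|v_n-\bar v\|_{L^2}^2\le o(1)$. So $x_n\to\bar x$, the state equation passes to the limit, and $\bar x$ is regular. By (4.2) it is an extremal. Now apply Theorems 4.1 and 3.5. □

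## 5 Coupling of Mesh Size and Duality Gap

If $\mu$ is reduced much faster than $h$, the index can be lost completely.

**Theorem 5.1.** *Assume (A1), and let all inputs have order $-k<0$. Let $\bar x$ be an extremal whose switching functions have finitely many zeros, all simple and interior. Then there are $c>0$ and an infinite set of integers $N$ with bounded gaps such that the following holds. For $h=1/N$ and $0\le\mu\le ch$, the discrete problem has a strict local minimizer within $O(h)$ of $\bar x$, whatever the index of $\bar x$.*

For $\mu=0$ the discrete problem is to minimize $J$ over feasible step functions.

*Proof.* By (2.2), the switching functions $\bar s_j$ have Lipschitz derivatives. By recurrence of rotations on a torus, the set of $N$ for which every zero $\tau$ lies within $ch$ of a node $\tau_h$ has bounded gaps. Take such an $N$, sufficiently large. Let $u^h$ be the bang-bang control with switching times $\tau_h$.

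Fix a small $\beta>0$, take $c\le\beta$, and let $\|s-\bar s\|_\infty\le\beta h$. In each component, on a cell with midpoint $t$ near $\tau$,

$$S_hs=\dot{\bar s}(\tau)(t-\tau_h)+O(\beta h+|t-\tau_h|^2).$$

Since $|t-\tau_h|\ge h/2$, the first term dominates. Away from the zeros, $S_hs$ is bounded away from zero. So $\operatorname{sign}S_hs=u^h$.

From $\vartheta(\sigma)=\operatorname{sign}\sigma-1/\sigma+O(\sigma^{-2})$ we obtain near $\tau$

$$\vartheta(S_hs/\mu)-u^h=-\frac{\mu}{\dot{\bar s}(\tau)(t-\tau_h)}+O\Big(\mu+\frac{\mu h}{|t-\tau_h|^2}\Big).$$

The remainder is $O(\mu)$ in $L^1$. The first term is odd about $\tau_h$, so it is $O(\mu)$ in $(H^k)^*$ because $H^k\subset C^{1/2}$. Away from the zeros the difference is $O(\mu)$. Thus $\|\vartheta(S_hs/\mu)-\bar x\|\le Cch$, where we read $\vartheta(\cdot/0)$ as the sign function.

For small $c$, the compact map $s\mapsto-J'(\vartheta(S_hs/\mu))$ therefore sends the ball $\|s-\bar s\|_\infty\le\beta h$ into itself. Schauder's theorem gives a stationary point of the discrete problem.

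For $\mu=0$ this point is the vertex $u^h$, and all its multipliers are nonzero. So it is a strict local minimizer. For $\mu>0$ we have $\psi_j\le\mu/(S_hs_j)^2$, hence $\int\psi_j\le C\mu/h$. Therefore

$$\int z_j^2/\psi_j\,dt\ge\|z_j\|_{L^1}^2/(Cc).$$

For small $c$ these terms dominate $|J''[z,z]|\le C\|z\|_{L^1}^2$. □

**Example 5.2.** Let $\dot v=u$, $v(0)=0$, $|u|\le1$, and

$$J=\tfrac12\int_0^1v^2\,dt-\tfrac12v(1)^2+\int_0^1\big(\tfrac58-t\big)u\,dt.$$

The control $\bar u=\operatorname{sign}(t-\frac12)$ is a regular extremal, with $s(\frac12)=0$ and $\dot s=1-\min(t,1-t)$. The form $\Omega$ is finite only on multiples of $\delta_{1/2}$, and $\Omega(\delta_{1/2})=\frac12-1+\frac14<0$. For $h\le\delta\mu$ the nearby central point is a saddle, as it should be. For large even $N$ and $\mu\le ch$, there are strict local minimizers converging to this nonoptimal control.

## 6 Constraints Competing for One Control

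In the windshear problem of [23], a control bound and two state constraints act on the same input. We now consider this type of problem:

$$\dot v=u,\quad v(0)=0,\quad|u|\le1,\quad\dot y=f(t,y,v),\quad e(x)=0,$$
$$G_l(x)(t)=c_lv(t)+g_l(t,y(t))\ge0\qquad(l=1,\dots,n_g).$$

Here $u$ is scalar, $x=(u,y(0))$, the $c_l$ are constants, and $f,g_l$ are smooth. The cost $J$ and the finitely many components of $e$ are smooth functions of $(y(0),y(1),v(1))$. Neither (A1) nor (2.1) is assumed.

Let $X$ be the completion in the norm $\|x\|^2=\|v\|_{L^2}^2+v(1)^2+|y(0)|^2$. On $U=\{x:|u|\le1\}$, convergence in $X$ implies uniform convergence of $v$. A *central point* is a critical point of

$$J-\mu\int\log(1-u^2)\,dt-\mu\sum_l\int\log G_l\,dt\qquad\text{on }\{e=0\},$$

with $\sup|u|<1$ and all $G_l>0$.

For $\lambda=(\eta,\nu)$ put $L=J-\sum_l\int G_l\,d\eta_l+\nu\cdot e$. A *multiplier* of a feasible point $\bar x$ satisfies

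$$\eta_l\ge0,\qquad\int G_l(\bar x)\,d\eta_l=0,\qquad\partial_xL(\bar x,\lambda)(x-\bar x)\ge0\quad(x\in U).$$

We call $\bar x$ a *normal extremal* if it has a multiplier, and if only $\lambda=0$ qualifies when $J$ is replaced by zero. The latter is Robinson's constraint qualification.

Each multiplier determines the following objects.

* The adjoint solves $-dp=\mathcal H_y\,dt-\sum_l\partial_yg_l\,d\eta_l$, with $p(1+)$ given by transversality. Its values across a jump form the set
$$\mathcal P(t)=\Big\{p(t+)-\sum_l\theta_l\,\eta_l(\{t\})\,\partial_yg_l:\ 0\le\theta_l\le1\Big\}.$$
* Let $A$ be the set of times at which a constraint with $c_l\ne0$ is active. Outside $A$, the switching function $s=-\partial_uL$ satisfies $\dot s=\mathcal H_v$. A zero $\tau\in(0,1)\setminus A$ is *simple* if no $\eta_l$ has an atom there and $\dot s(\tau)\ne0$. The other zeros, together with $A$, form a compact set $D$.
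* The form $B$ is defined as in (2.4), with the sum over the simple zeros and the supremum over all $\zeta\in H^1$ vanishing near $D$.
* If $c_l\ne0$, put $Q_l=0$. If $c_l=0$, put $Q_l(\zeta)=\infty$ unless $\zeta=0$ on $\operatorname{supp}\eta_l$. For such $\zeta$, let $Q_l(\zeta)$ be the sum in (2.3) over the isolated interior zeros of $G_l(\bar x)$ if $\partial_yg_l\,f_v\equiv0$, and zero otherwise.

Finally, put $\Omega_\lambda(z)=\partial_x^2L(\bar x,\lambda)[z,z]+B(z)+\sum_lQ_l(G_l'(\bar x)z)$.

**Theorem 6.1.** *Let $\bar x$ be a normal extremal. Assume for every multiplier that*

1. *$p\cdot f_{vv}>0$ for all $t\in D$ and $p\in\mathcal P(t)$,*
2. *$\Omega_\lambda(z)>0$ for all nonzero $z\in\ker e'(\bar x)\subset X$.*

*Then a fixed neighborhood of $\bar x$ contains exactly one central point $x(\mu)$ for each small $\mu>0$. It depends smoothly on $\mu$, its Hessian is positive definite on $\ker e'$, and $\|x(\mu)-\bar x\|\le C\sqrt\mu$.*

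*Proof.* Replace $J$ by $J_\kappa=J+\frac\kappa2\|x-\bar x\|^2$ with $\kappa\ge0$. We solve the problem for large $\kappa$ and continue to $\kappa=0$.

*Step 1: multipliers.* A central point for $J_\kappa$ has $\eta_l=\mu\,dt/G_l$ and satisfies

$$\sum_l\int G_l\,d\eta_l=n_g\mu,\qquad\partial_xL_\kappa(x,\lambda)(x'-x)\ge-2\mu\quad(x'\in U). \tag{6.1}$$

If $\mu$ and $\|x-\bar x\|$ are small and $\kappa\|x-\bar x\|\le1$, then $\lambda$ is bounded. Otherwise we could normalize $\lambda$ and pass to the limit in (6.1). Nonnegative measures lose no mass in this limit, so normality would be contradicted. The multipliers of $\bar x$ are bounded for the same reason.

Since $v$ enters $G_l$ linearly, $|\partial_x^2L[z,z]|\le C_0\|z\|^2$ near $\bar x$ in $U$ for all these $\lambda$. Put $\kappa_0=C_0+1$, and work in a small closed ball around $\bar x$ of radius at most $1/\kappa_0$.

*Step 2: the case $\kappa=\kappa_0$.* All Lagrangians concerned are now strongly convex on the ball. Hence feasible points satisfy

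$$J_\kappa(x)\ge J_\kappa(\bar x)+\tfrac12\|x-\bar x\|^2. \tag{6.2}$$

For a central point, (6.1) and (6.2) give $\|x-\bar x\|^2\le(2+n_g)\mu$. By convexity of $-\log$, a central point is also the unique minimizer of the barrier problem in the ball. So there is at most one.

For existence, minimize the barrier functional over the compact feasible part of the ball. By Robinson's stability theorem [19], a system satisfying his qualification remains solvable nearby under small perturbations. So $\bar x$ is a limit of strictly feasible points. By (6.2), the minimizers tend to $\bar x$ as $\mu\to0$.

Introduce slacks $w_l\le G_l(x)$, and treat the epigraph of the barrier in $(u,w)$ as a closed convex constraint set. The remaining constraints are smooth, with finitely many equations and an inequality cone that has interior points. By the Fritz John rule [6, Section 3.1], the minimizer also minimizes the linearization of a nontrivial Lagrangian over that convex set. For small $\mu$ the cost multiplier is nonzero, by the limit argument of Step 1.

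It follows that $u=\vartheta(s/\mu)$ with $s$ bounded, and that $\eta_l\ge\mu\,dt/G_l$. Since $G_l$ is Lipschitz, it has no zero. So the minimizer is a central point.

*Step 3: uniform positivity.* We claim that there is $\alpha>0$ with the following property, after shrinking the ball. For small $\mu$ and $0\le\kappa\le\kappa_0$, the Hessian at every central point, without its $\kappa$-term, is at least $\alpha\|z\|^2$ on $\ker e'$.

Otherwise there are central points $x_n\to\bar x$ with $\mu_n\to0$, and unit vectors $z_n\in\ker e'(x_n)$ on which these Hessians have nonpositive upper limit. Their barrier parts are then bounded. Along a subsequence, $z_n\rightharpoonup z\in\ker e'(\bar x)$, and by (6.1) $\lambda_n$ converges weakly to a multiplier $\lambda$. The adjoints converge almost everywhere, and all cluster values of $p_n(t_n)$ for $t_n\to t$ lie in $\mathcal P(t)$.

Consequently $s_n\to s$ locally uniformly outside $A$. At a simple zero, $\dot s_n(t)\to\dot s(\tau)$ as $t\to\tau$ and $n\to\infty$. As in Lemma 3.3,

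$$\psi_n\,dt\to\sum_{\tau\text{ simple}}2\delta_\tau/|\dot s(\tau)|\qquad\text{locally outside }D.$$

Let $\delta u_n$ and $\delta v_n$ be the variations of $u$ and $v$ belonging to $z_n$. The inequality

$$\int\delta u_n^2/\psi_n\,dt\ge2\int\delta u_n\,\zeta\,dt-\int\psi_n\zeta^2\,dt$$

gives the lower bound $B(z)$. The lower bounds $Q_l$ follow as in Lemma 3.2. Indeed, if $c_l=0$ and $\partial_yg_l\,f_v\equiv0$, then $G_l(x_n)$ converges in $C^2$ and $G_l'(x_n)z_n$ in $C^1$, so (3.1) holds.

By the Cauchy–Schwarz inequality, $\delta u_n$ is locally bounded in $L^1$ outside $D$. So $\delta v_n$ converges locally in $L^2$ there. By assumption 1, $\mathcal H_{vv}\ge\gamma>0$ near $D$ for large $n$. All terms of $\partial_x^2L$ other than $\int\mathcal H_{vv}\,\delta v_n^2$ converge. Along a further subsequence we obtain

$$0\ge\Omega_\lambda(z)+\gamma\lim\|\delta v_n-\delta v\|_{L^2}^2.$$

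By assumption 2, $z=0$ and $z_n\to0$ strongly. This is a contradiction.

*Step 4: continuation.* Fix a small $\mu$. For controls in $L^\infty$, the linearized central point equations are a compact perturbation of an isomorphism. They are injective by Step 3, since normality makes $e'$ surjective. So central points lie on smooth branches in $(\kappa,\mu)$.

For fixed $\mu$ and $0\le\kappa\le\kappa_0$, the central points in the ball form a compact set in $L^\infty\times\mathbb R^{n_y}$. Indeed, the bound on $\int dt/G_l$ keeps the Lipschitz functions $G_l$ away from zero, and $s$ is then bounded and uniformly Lipschitz. Hence a branch can be continued in $\kappa$ as long as it stays inside the ball.

Along a branch,

$$\alpha\|\partial_\kappa x\|^2\le-\langle x-\bar x,\partial_\kappa x\rangle.$$

So $\|x-\bar x\|$ does not increase with $\kappa$, and it grows by at most the factor $\exp(\kappa_0/\alpha)$ as $\kappa$ decreases. The point of Step 2 therefore continues to $\kappa=0$ within distance $C\sqrt\mu$ of $\bar x$. Conversely, every central point for $\kappa=0$ in the open ball continues to $\kappa_0$, and so lies on the same branch. □

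## Conclusion

For problems with one constraint per input, (A1), (A2) and the strengthened Legendre–Clebsch condition, the central path in function space generically behaves as in finite dimension, regardless of the switching structure. Each extremal has exactly one path, and the index along the path tells whether the extremal is locally optimal. This information survives discretization when the mesh size is small compared with $\mu$, and it can be lost otherwise. That supports the nested reduction proposed in [23].

For competing constraints we have proved a sufficient condition only. Whether a generic statement holds there remains open. The windshear model itself is not covered, since its data are not smooth and its solution is not unique.
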